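# Matrix Powers Modulo 6: Squares Defy Dimensions, Cubes Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grolmusz showed that a 1-a-strong representation of the product of two $n\times n$ matrices modulo 6 needs only $n^{o(1)}$ multiplications. We ask what happens when the factors are the same matrix. Fix $k\ge2$ and a modulus with at least two distinct prime factors. We prove that the least number of linear forms from which a representation of $X^k$ can be retrieved is $n^{1-1/\lceil k/2\rceil+o(1)}$, and that the least number of product gates in a homogeneous depth-3 circuit for one is $n^{\lceil k/2\rceil-1+o(1)}$. In general circuits the square takes $n^{o(1)}$ multiplications, the cube and the fourth power take $n^{1/2+o(1)}$, and every fixed power takes at most $n^{1+o(1)}$.

## 1 Introduction

A 1-a-strong representation of a polynomial modulo 6 keeps all its non-zero coefficients. It may add new monomials, provided that each new coefficient vanishes modulo 2 or modulo 3. Grolmusz [G3] found that this freedom makes the dimension of a matrix almost irrelevant: representations of $X$ and of $XY$ can be retrieved from $n^{o(1)}$ linear forms in the entries. His method also handles any fixed number of *different* factors.

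Does it handle powers? In exact computation $X^3$ is a special case of $XYZ$. For representations it turns out to be much harder, and we determine by how much.

Fix a modulus $m$ with at least two distinct prime factors, fix $k\ge 2$, and put $\ell=\lceil k/2\rceil$. We prove the following about 1-a-strong representations of $X^k$.

- The optimal number of linear forms to store is $n^{1-1/\ell+o(1)}$. The cost of retrieval is not counted here (Theorem 8).
- The optimal number of product gates in a homogeneous $\Sigma\Pi\Sigma$ circuit, the model of [G3], is $n^{\ell-1+o(1)}$ (Theorem 9).
- In division-free circuits of any depth, the optimal number of non-scalar multiplications is $n^{1-1/\ell+o(1)}$ for $k\le4$. For $k\ge5$ it lies between $\Omega(n^{1-1/\ell})$ and $n^{1+o(1)}$, and we do not determine its exponent (Theorem 10).

| Exponent of $n$ | $X^2$ | $X^3,X^4$ | $X^5,X^6$ | $X^7,X^8$ |
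|---|---|---|---|---|
| linear forms | 0 | 1/2 | 2/3 | 3/4 |
| $\Sigma\Pi\Sigma$ product gates | 0 | 1 | 2 | 3 |
| multiplications | 0 | 1/2 | between 2/3 and 1 | between 3/4 and 1 |

We also classify all products of a fixed number of matrices. Such a product has cost $n^{o(1)}$, in any of the three measures, exactly when no matrix occurs in two non-adjacent positions (Theorem 11). Thus $XXYY$ defies dimensions and $XYX$ does not.

As in [G3], these results concern coefficients of formal polynomials. They do not give the numerical value of a matrix power.

### 1.1 Earlier Results: Representations

Building on the low-degree OR polynomials of Barrington, Beigel and Rudich [BBR], Grolmusz represented elementary symmetric polynomials of constant degree with $n^{o(1)}$ multiplications [G1]. He then treated the dot-product [G2] and the matrix product [G3]. We use his dot-product theorem as a black box.

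We know of no earlier bounds for representations of powers. Exact evaluation of $X^k$ needs at least $n^2$ multiplications, since its entries are linearly independent.

#### 1.1.1 Why not substitute $Y=X$?

Identifying variables can move a surplus monomial onto a genuine one. Modulo 6, the form $x+3y$ represents $x$, but
$$(x+3y)(x+y)=x^2+4xy+3y^2$$
does not represent $x(x+y)$. So the product rule of [G2, Lemma 10(i)] has to be read for factors in disjoint variables, and it does not apply to powers.

### 1.2 Earlier Results: Equality Testing

Our lower bounds use the partial derivative method of Nisan and Wigderson [NW], restricted to coefficients that a representation must preserve. Most of the work is in the matching upper bounds.

These rest on communication protocols in which each player holds one edge of a walk. We use Behrend's idea [Be] of writing numbers as vectors and comparing Euclidean lengths. Its use for equality testing is known from Alon, Moitra and Sudakov [AMS] and from Alon, Efremenko and Sudakov [AES]. There the players decide whether all inputs on a known graph are equal. Here they must find all coincidences among the vertices of a walk, without knowing the order of its edges.

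## 2 Preliminaries

The numbers $m$, $k$ and $\ell$ are as above, and implied constants may depend on $m$ and $k$. The symbol $E$ denotes any quantity bounded by $\exp(O((\log n)^{2/3}))$, so $E=n^{o(1)}$.

### 2.1 A-strong representations

Call an element of $Z_m$ *negligible* if it vanishes modulo some maximal prime-power divisor of $m$. Multiples of a negligible element are negligible.

**Definition 1** ([G2, G3]). A polynomial $g$ over $Z_m$ is a *1-a-strong representation* of $f$ if each monomial of $f$ with non-zero coefficient has the same coefficient in $g$, and all other coefficients of $g$ are negligible. Matrices are represented entry by entry.

From now on we just say *representation*. As in the examples of [G3], monomials need not be multilinear.

**Definition 2.** Let $W=X_{w_1}\cdots X_{w_k}$ be a product of $n\times n$ matrices of variables, where equal subscripts denote the same matrix.

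- $D(W)$ is the least number of linear forms such that all entries of some representation of $W$ are polynomials in these forms.
- $S(W)$ is the least number of products of $k$ linear forms such that all entries of some representation are linear combinations of these products.
- $M(W)$ is the least number of non-scalar multiplications in a division-free circuit over $Z_m$ that computes a representation.

We have $D(W)\le2M(W)$. Indeed, by induction every product gate is a polynomial in the linear parts of the inputs of the product gates. The same then holds for the degree-$k$ parts of the outputs, and these parts still form a representation.

### 2.2 Previous results for a-strong representations

**Theorem 3** (Grolmusz [G2, Theorem 5]). *There are $n\times n_0$ matrices $B,C$ over $Z_m$, with $n_0=\exp(O(\sqrt{\log n\log\log n}))$, such that $A=BC^T$ has ones on the diagonal and negligible entries elsewhere.*

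We need two more standard results, both valid over any commutative ring.

- All first partial derivatives of a polynomial computed by a division-free circuit with $s$ non-scalar multiplications can be computed with $3s$ of them (Baur and Strassen [BS]).
- Two polynomials of degree $N$ can be multiplied with $O(N\log N\log\log N)$ ring operations (Cantor and Kaltofen [CK]).

## 3 Our result for matrix compression

We view $e=(a,b)$ as a directed edge with tail $a$ and head $b$, and write $x_e=x_{ab}$. Then $(X^k)_{ij}$ is the sum of $x_{e_1}\cdots x_{e_k}$ over all walks $e_1,\dots,e_k$ from $i$ to $j$.

### 3.1 Lower bounds

Fix an odd prime $p$ dividing $m$. Given $W$, edges $e_1,\dots,e_k$ and an entry $(i,j)$, let $N$ count the permutations $\pi$ such that $w_{\pi(t)}=w_t$ for all $t$ and $e_{\pi(1)},\dots,e_{\pi(k)}$ is a walk from $i$ to $j$.

**Lemma 4.** *Form a matrix of such numbers $N$, in which the row determines the edges in $r$ fixed positions, and the column determines the other edges and $(i,j)$. Suppose that no entry is divisible by $m$, and that the rank modulo $p$ is $K$. Then $D(W)^r\ge K$ and $\binom kr S(W)\ge K$.*

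**Proof.** Let $\partial_t$ be the derivative with respect to entry $e_t$ of $X_{w_t}$. Then $N=\partial_1\cdots\partial_kW_{ij}$. This is the coefficient of the corresponding monomial times a product of factorials. Since $N\ne0$ in $Z_m$, that coefficient is non-zero. So every representation $g$ satisfies $(\partial_1\cdots\partial_kg_{ij})(0)=N$.

If $g_{ij}=G_{ij}(\lambda_1,\dots,\lambda_s)$ with linear forms $\lambda_\alpha$, the chain rule gives
$$N=\sum_{\alpha_1,\dots,\alpha_k}(\partial_{\alpha_1}\cdots\partial_{\alpha_k}G_{ij})(0)\prod_{t=1}^k\partial_t\lambda_{\alpha_t}.$$
Grouping by the $r$ values $\alpha_t$ that belong to the row gives $K\le s^r$.

For a single product of $k$ linear forms, group the terms by the set of $r$ factors that receive the row's derivatives. Each product gate thus contributes rank at most $\binom kr$. □

**Corollary 5.** *$D(X^k)$ and $M(X^k)$ are $\Omega(n^{1-1/\ell})$, and $S(X^k)=\Omega(n^{\ell-1})$.*

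**Proof.** The case $\ell=1$ is trivial. Otherwise fix an index $u$ and disjoint sets $V_1,\dots,V_{\ell-1}\subseteq[n]\setminus\{u\}$ of size $\nu=\lfloor(n-1)/(\ell-1)\rfloor$. Rows $a$ and columns $b$ range over $V_1\times\dots\times V_{\ell-1}$.

Row $a$ supplies the $\ell$ edges of the cycle $u,a_1,\dots,a_{\ell-1},u$. For even $k$, column $b$ supplies the cycle $u,b_1,\dots,b_{\ell-1},u$ and the entry $(u,u)$. For odd $k$, we omit the last edge of this cycle and use the entry $(u,b_{\ell-1})$.

Let $c$ be the number of $t$ with $a_t=b_t$. A closed walk from $u$ through both cycles passes through the sets $V_t$ in two laps. It is specified by choosing, at $u$ and at each of the $c$ other common vertices, which outgoing edge is used in the first lap. So $N=2^{c+1}$ for even $k$. For odd $k$ the omitted edge must lie in the second lap, and $N=2^c$.

No entry is divisible by $p$. Up to a factor 2, the matrix is $(I+J)^{\otimes(\ell-1)}$, where $J$ is the $\nu\times\nu$ all-ones matrix. Its rank is at least $(\nu-1)^{\ell-1}$. Apply Lemma 4 with $r=\ell$. □

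These bounds use monomials with squared variables, but the obstruction also occurs without them. For fixed $u\ne w$ and $a,b\notin\{u,w\}$, the multilinear monomial $x_{ua}x_{au}x_{uw}x_{wb}$ has coefficient 2 in $(X^4)_{ub}$ if $a=b$, and 1 otherwise. This alone gives Corollary 5 for $k=4$.

### 3.2 From equality tests to representations

All our upper bounds for powers come from one procedure, run with different tests. Put
$$R=d=\lceil(\log n)^{1/3}\rceil,\qquad h=\lceil n^{1/(\ell dR)}\rceil .$$
A *block* is a tuple $v=(v^1,\dots,v^\ell)$ of integer vectors in $\{0,\dots,h-1\}^d$. Encode each index in $[n]$ injectively as a sequence of $R$ blocks. We will use the estimates
$$h^{d}\le E,\qquad (dh^2)^{R}\le E,\qquad (3h)^{\ell dR}\le nE. \tag{1}$$

An *input* is a tuple of edges $z=(e_0,e_1,\dots,e_k)$, where $e_0=(j,i)$ specifies the entry $(i,j)$. It has $2k+2$ *ends*, a tail and a head for each edge, and each end carries an index.

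The input is *Eulerian* if some ordering of $e_1,\dots,e_k$ is a walk from $i$ to $j$. Together with $e_0$, such an ordering forms a closed walk. It pairs the ends into $k+1$ *visits*, each consisting of the head of one edge and the tail of the next.

An *assignment* gives a block to each end. The $\rho$-th assignment of $z$ gives each end the $\rho$-th block of its index. To *open* round $\rho$ means to record this assignment. For a partition $Q$ of the ends, an assignment is *$Q$-constant* if it is constant on every class.

**The procedure.**

1. Record which edges are loops. For each other edge, record and open the first round in which its two ends have different blocks. Let $Q_1$ be the partition of the ends by their recorded blocks.
2. For $\rho=1,\dots,R$, apply a test to the $\rho$-th assignment. The test may depend on $Q_\rho$ and on the record of step 1. If it passes, put $Q_{\rho+1}=Q_\rho$. If it fails, open round $\rho$ and obtain $Q_{\rho+1}$ by splitting the classes according to the new blocks.

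Ends with equal indices are never separated. So on an Eulerian input every class is a union of visits. We require three properties of the tests.

- **(T1)** Every $Q_\rho$-constant assignment passes.
- **(T2)** If $z$ is Eulerian and its $\rho$-th assignment passes, then this assignment is $Q_\rho$-constant.
- **(T3)** The outcome does not change if $e_1,\dots,e_k$ are permuted, together with their ends in the record and in the partition.

The *history* $H$ of an input consists of the record of step 1, the list of failed rounds, and their assignments. It determines all the partitions and tests. Let $Z_H$ be the set of inputs that pass these tests in every round where $H$ records a pass.

**Lemma 6.** *Given tests with properties (T1)–(T3), there is a representation $(g_{ij})$ of $X^k$ with the following property. With new variables $y_e$, the polynomial $\sum_{i,j}y_{(j,i)}g_{ij}$ is a sum of at most $E$ polynomials of the form*
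$$\sum_{z\in Z_H}\xi_0(e_0)\,\xi_1(e_1)\cdots\xi_k(e_k). \tag{2}$$
*Here $\xi_0(e)$ is a scalar multiple of $y_e$, and $\xi_t(e)$ is a scalar multiple of $x_e$ for $t\ge1$. Moreover, $\xi_t(e)=0$ unless $e$ agrees with everything that $H$ records about edge number $t$.*

**Proof.** Let $P(z)=Q_{R+1}$. Put $\chi(z)=1$ if, for every $t$ modulo $k+1$, the head of $e_t$ and the tail of $e_{t+1}$ lie in one class of $P(z)$. Otherwise put $\chi(z)=0$.

Let $\Pi(z)$ be the product of the entries $A_{ab}$ of Theorem 3 over all ordered pairs of ends in a common class of $P(z)$, where $a,b$ are the indices at the two ends. Define
$$g_{ij}=\sum_{e_1,\dots,e_k}\chi(z)\Pi(z)\,x_{e_1}\cdots x_{e_k},\qquad z=((j,i),e_1,\dots,e_k).$$

Fix a monomial. Either all of its orderings give Eulerian inputs, or none does.

In the first case, (T2) shows that $P(z)$ is exactly the partition of the ends by their indices. So $\Pi(z)=1$, and $\chi(z)$ indicates whether the ordering is a walk from $i$ to $j$. The coefficient is therefore exact.

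In the second case the monomial is absent from $(X^k)_{ij}$. By (T3), $\Pi(z)$ is the same for all orderings, so the coefficient in $g_{ij}$ is a multiple of $\Pi(z)$. It is zero unless some ordering has $\chi(z)=1$. Such an ordering is not a walk, so two ends with different indices share a class, and $\Pi(z)$ is negligible. Thus $(g_{ij})$ is a representation.

By (T1), each failure strictly refines the partition. Hence every input has at most $2k+1$ failures, and by (1) there are at most $E$ histories.

Fix a history $H$ that occurs. Induction on $\rho$ shows that an input has history $H$ exactly when it lies in $Z_H$ and each of its edges agrees with the record. The history fixes $P(z)$ and $\chi(z)$. Substituting $A_{ab}=\sum_\gamma B_{a\gamma}C_{b\gamma}$ writes $\Pi(z)$ as a sum of $n_0^{O(1)}\le E$ products of functions of single edges. Absorbing these functions and the agreement conditions into the $\xi_t$ gives (2). □

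### 3.3 A test with short messages

For two blocks $u,w$, let $\mu(u,w)$ consist of

- the $\ell-1$ shifted differences $w^{r+1}-u^r$, for $1\le r<\ell$, and
- all inner products among $u^1,\dots,u^\ell,w^1,\dots,w^\ell$, including the squared lengths.

These are computed over the integers. Sending $\ell-1$ vectors instead of $\ell$ is what will give the exponent $1-1/\ell$. The next lemma shows that the inner products make up for the missing vector.

**Lemma 7.** *Partition the positions $0,\dots,k$ into classes, and call a position lonely if it is alone in its class. Let $v_0,\dots,v_k$ and $c_0,\dots,c_k$ be blocks such that*

1. *$c_t=c_{t'}$ whenever $t$ and $t'$ are in one class;*
2. *$v_t=c_t$ for $t=0$, for $t=k$, and for every lonely $t$;*
3. *$\mu(v_{t-1},v_t)=\mu(c_{t-1},c_t)$ for $1\le t\le k$.*

*Then $v_t=c_t$ for all $t$.*

**Proof.** Equality of the shifted differences shows that $v_t^r-c_t^r$ depends only on $t-r$. Denote it by $\Delta_{t-r}$, and put $I_a=\{a+1,\dots,a+\ell\}$.

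By condition 2, $\Delta_a=0$ if $I_a$ contains $0$, $k$ or a lonely position. In particular, $\Delta_a\ne0$ implies $0\le a$ and $a+\ell+1\le k$.

*Claim.* Suppose that $\Delta_a\ne0$, that $t=a+r\in I_a$, and that $t'\in\{a,\dots,a+\ell+1\}$ is in the class of $t$. Then $\Delta_{t'-r}\ne0$.

Suppose instead that $\Delta_{t'-r}=0$, and put $w=v_{t'}^r=c_{t'}^r=c_t^r$. Choose $s\in I_a$ with $|s-t'|\le1$. Condition 3 gives
$$\langle v_{t'}^r,v_s^{s-a}\rangle=\langle c_{t'}^r,c_s^{s-a}\rangle,$$
that is, $\langle w,\Delta_a\rangle=0$. It also gives
$$\|w+\Delta_a\|^2=\|v_t^r\|^2=\|c_t^r\|^2=\|w\|^2.$$
Hence $\Delta_a=0$, a contradiction. This proves the claim.

Now assume that some $\Delta$ is non-zero. Let $a$ be the smallest and $b$ the largest subscript of a non-zero $\Delta$.

By the claim and the minimality of $a$, the positions $a,\dots,a+\ell$ lie in different classes. No position of $I_a$ is lonely. So the $\ell$ classes meeting $I_a$ contain at least $2\ell$ positions, and none of them contains $a$. There are only $k+1\le2\ell+1$ positions in all. Therefore $a$ is lonely, and it is the only lonely position.

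In the same way, the maximality of $b$ shows that $b+1,\dots,b+\ell+1$ lie in different classes, and hence that $b+\ell+1$ is lonely. Since $b+\ell+1>a$, this is a contradiction. □

We turn this into a test. In a *message test*, each edge sends a function of the blocks at its ends. The test passes if some $Q_\rho$-constant assignment produces the same messages. Property (T1) is then automatic. So is (T3), provided that $e_1,\dots,e_k$ follow the same rule.

Call a class *large* if it has at least four ends. On an Eulerian input every other class is a single visit, so (T2) needs checking only on large classes.

**Theorem 8.** *For fixed $k\ge2$ and fixed $m$ with at least two distinct prime factors,*
$$\Omega(n^{1-1/\ell})\le D(X^k)\le n^{1-1/\ell}\exp(O((\log n)^{2/3})).$$

**Proof.** The lower bound is Corollary 5. For the upper bound we use the following message test. First replace the block at every end outside the large classes by zero. Then $e_0$ sends both its blocks. Every other edge sends $\mu(u,w)$, where $u$ and $w$ are the blocks at its tail and head.

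To check (T2), order an Eulerian input as a walk, and number its visits $0,\dots,k$ from $i$ to $j$. Let $v_t$ be the actual blocks and $c_t$ those of a $Q_\rho$-constant assignment with the same messages, both after the replacement. They agree at $0$ and $k$ by the message of $e_0$, and both are zero at lonely positions. Lemma 7 gives $v=c$, as required.

Now fix one polynomial (2). By (1), an edge $e_t$ with $t\ge1$ has at most
$$\big((2h)^{(\ell-1)d}(dh^2)^{O(1)}\big)^R\le n^{1-1/\ell}E$$
possible message sequences. Membership in $Z_H$ depends on $e_t$ only through this sequence.

For each $t\ge1$ and each sequence, store the linear form $\sum\xi_t(e)$, summed over the edges $e$ that send this sequence in place $t$. The coefficient of every $y_e$ in (2) is a polynomial in the stored forms. Doing this for all $E$ polynomials of Lemma 6 proves the theorem. □

## 4 Our results for matrix powering

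### 4.1 Depth-3 circuits

**Theorem 9.** *For fixed $k\ge2$ and fixed $m$ with at least two distinct prime factors,*
$$\Omega(n^{\ell-1})\le S(X^k)\le n^{\ell-1}\exp(O((\log n)^{2/3})).$$

**Proof.** The lower bound is Corollary 5. For the upper bound, note that there are at most $\lfloor(2k+2)/4\rfloor=\ell$ large classes. We use a message test with two cases.

If there are fewer than $\ell$ large classes, each edge sends the blocks at those of its ends that lie in large classes. Property (T2) is immediate. At most $h^{\ell d(\ell-1)}$ tuples of messages pass.

If there are exactly $\ell$, each edge with both ends in large classes, including $e_0$, sends its head block minus its tail block. The other edges send nothing. A passing tuple is determined by $\ell-1$ differences between the blocks of the large classes, so at most $(2h)^{\ell d(\ell-1)}$ tuples pass.

To check (T2) in this case, let $v$ be the actual assignment of an Eulerian input and $c$ a $Q_\rho$-constant one with the same messages. At most one of the $k+1\le2\ell+1$ visits lies outside the large classes. So the visits in large classes are consecutive along the closed walk, and $v-c$ is the same at all of them. Hence $v$ is constant on each large class.

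Split $Z_H$ according to the messages in all passing rounds. By (1), this writes it as a disjoint union of at most $(2h)^{\ell d(\ell-1)R}\le n^{\ell-1}E$ Cartesian products of sets of edges. On each of them, the sum (2) factors into one linear form in $y$ and $k$ linear forms in $x$. Taking the coefficients of the $y_e$ gives the circuit. □

### 4.2 General circuits

**Theorem 10.** *For fixed $k\ge2$ and fixed $m$ with at least two distinct prime factors,*
$$\Omega(n^{1-1/\ell})\le M(X^k)\le n\exp(O((\log n)^{2/3})).$$
*If $k\le4$, then $M(X^k)\le n^{1-1/\ell}\exp(O((\log n)^{2/3}))$.*

**Proof.** The lower bound is Corollary 5. For the upper bounds it suffices to compute each polynomial (2), because the $g_{ij}$ are the derivatives of their sum with respect to the $y_e$, and we can apply [BS].

*The bound for all $k$.* Let the test pass if, within each class, all heads have the same block. Properties (T1) and (T3) are clear. Property (T2) holds because every visit contains a head.

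In (2) we may replace membership in $Z_H$ by the following condition: for every $\rho$, heads in one class of $Q_{\rho+1}$ have the same $\rho$-th block. For a passing round this is the test itself. For a failed round it holds whenever the product of the $\xi_t$ is non-zero.

Let $\mathcal P_\rho$ be the partition of $\{0,\dots,k\}$ that $Q_{\rho+1}$ induces on the heads. For $U\in\mathcal P_\rho$ and a string $w$ of $\rho$ blocks, define
$$\Phi_R(U,w)=\prod_{t\in U}\ \sum_{e:\ \mathrm{head}(e)=w}\xi_t(e),\qquad
\Phi_{\rho-1}(U,w)=\prod_{\substack{U'\in\mathcal P_\rho\\ U'\subseteq U}}\ \sum_{u}\Phi_\rho(U',wu),$$
where $u$ runs over all blocks. The partitions are nested, so (2) equals the product of $\Phi_0(U,\emptyset)$ over $U\in\mathcal P_0$. This recursion uses $O(Rh^{\ell dR})\le nE$ multiplications.

*The case $k=2$.* This follows from Theorem 9, since $M(X^2)\le S(X^2)$.

*The cases $k=3,4$.* Here a block consists of two vectors. Form a directed multigraph $\Gamma_\rho$ by deleting the loops of the input and identifying the remaining ends within each class of $Q_\rho$. It has at most five edges, and by step 1 it has no loops.

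If $\Gamma_\rho$ has no closed Euler trail, the input is not Eulerian, and we let the test pass. Otherwise every vertex has out-degree 1 or 2, and we call it *double* in the latter case. The quotient $\Gamma_1$ then has a closed Euler trail too. Each double vertex of $\Gamma_\rho$ is double in $\Gamma_1$, with the same incident edges.

We use $\Gamma_1$ to define two disjoint groups $F_1,F_2$ of at most three edges each.

- If $\Gamma_1$ has no double vertex, both groups are empty.
- If it has one, $F_1$ consists of the edges leaving it and $F_2$ of those entering it.
- If it has two, call them $a,b$ in the lexicographic order of their recorded blocks. A closed Euler trail visits them alternately, since the order $a,a,b,b$ would need six edges. So $\Gamma_1$ consists of two paths from $a$ to $b$, which form $F_1$, and two paths from $b$ to $a$, which form $F_2$. At least three of these four paths are single edges.

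The test depends on the number of double vertices of $\Gamma_\rho$.

- If there is none, it passes.
- If there is one, the two edges leaving it lie in one group and the two entering it lie in the other. For $r=1,2$, we require that the two edges in $F_r$ have equal $r$-th vectors at this vertex.
- If there are two, we require three things for $r=1,2$. First, the $r$-th vector at the last end minus that at the first end is the same for both paths of $F_r$. Second, the $r$-th vectors at the four ends in $b$ have equal lengths. Third, the inner product of the $r$-th vectors at the two ends of an edge is the same for all edges joining $a$ and $b$.

Properties (T1) and (T3) are clear. For (T2), take an Eulerian input. If all its edges are loops, all its indices are equal. Otherwise the index of each loop also occurs on a non-loop edge, in the same class. So it suffices to delete the loops and show that the two visits to each double vertex have equal blocks.

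With one double vertex, the test compares both vectors directly. With two, let the blocks along the closed walk be $a_1,b_1,a_2,b_2$, numbered so that $a_1\to b_1\to a_2$ are single edges. The first requirement gives
$$b_2^1-b_1^1=a_2^1-a_1^1,\qquad b_2^2-b_1^2=-(a_2^2-a_1^2).$$
Fix $r$ and put $\delta=b_2^r-b_1^r$. The third requirement gives $\langle b_1^r,a_2^r-a_1^r\rangle=0$, so $\langle b_1^r,\delta\rangle=0$. The second gives $\|b_1^r+\delta\|=\|b_1^r\|$. Hence $\delta=0$, and (T2) follows.

It remains to compute (2). Split it according to the lengths and inner products compared in all rounds. By (1) there are at most $E$ cases, and each imposes only conditions on single edges, which we absorb into the $\xi_t$. What is left is one equation for each group:
$$\sum_{t\in F_r}\theta_t(e_t)=0,\qquad \theta_t(e)\in\{-h+1,\dots,h-1\}^{dR}.$$
So the sum factors into one sum for each group and a linear form for each remaining edge.

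Read $\theta_t(e)$ as an integer $\hat\theta_t(e)$ in base $3h$, with signed digits. A sum of at most three such vectors is zero exactly when the corresponding integer is zero. The sum for $F_r$ is therefore the constant term, in a new variable $T$, of
$$\prod_{t\in F_r}\ \sum_e\xi_t(e)\,T^{\hat\theta_t(e)}.$$
All exponents have absolute value at most $(3h)^{dR}\le n^{1/2}E$. By [CK], this product takes $n^{1/2}E$ operations. □

## 5 Our result for other products

**Theorem 11.** *Fix $m$ with at least two distinct prime factors, and fix a word $W=X_{w_1}\cdots X_{w_k}$ with $k\ge2$. If no matrix occurs in two non-adjacent positions, then $D(W)$, $S(W)$ and $M(W)$ are $n^{o(1)}$. Otherwise $D(W)$ and $M(W)$ are $\Omega(\sqrt n)$, and $S(W)=\Omega(n)$.*

**Proof.** Suppose first that $w_s=w_t$ with $t\ge s+2$. Take a walk $v_0,\dots,v_k$ with $v_s=v_t$, $v_{s-1}=b$ and $v_{t-1}=a$. Fix all positions other than $s-1$ and $t-1$, with no further coincidences. Let $a$ and $b$ range over $n-k$ unused indices, and use the entry $(v_0,v_k)$.

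If $a\ne b$, only the given ordering is a walk, so $N=1$. If $a=b$, we may also exchange the parallel edges $e_s$ and $e_t$, so $N=2$. The edges $e_{t-1},e_t$ depend only on $a$, and everything else depends only on $b$. The matrix is $I+J$, of rank at least $n-k-1$. Lemma 4 with $r=2$ gives the lower bounds.

Now suppose that each matrix occurs once, or twice in a row. Run only step 1 of the procedure. Call an input *admissible* if, for every $t$ modulo $k+1$, the head of $e_t$ and the tail of $e_{t+1}$ lie in one class of $Q_1$. Denote the indices at these two ends by $\alpha_t$ and $\beta_t$. Define
$$g_{ij}=\sum_{\substack{z\text{ admissible}\\ e_0=(j,i)}}\ \prod_{t=0}^kA_{\alpha_t\beta_t}A_{\beta_t\alpha_t}\prod_{t=1}^k(X_{w_t})_{e_t}.$$
Splitting by the record and expanding $A=BC^T$ shows that $E$ products of linear forms suffice for all entries.

Every walk is admissible and has weight 1, and every other admissible ordering has negligible weight. So the coefficient of a monomial is as required if it has at most one admissible ordering.

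Suppose that it has two. Where they first differ, one has adjacent edges $e,e'$ and the other has $e',e$, with $e\ne e'$. Admissibility puts all four ends of $e$ and $e'$ in one class. By step 1 both edges are loops, at indices $a\ne b$. They are adjacent in every ordering of the monomial. So no ordering is a walk, and every weight is a multiple of $A_{ab}A_{ba}$. The coefficient is negligible, as required. □

The first half of this proof also shows that the storage format of [G3] cannot attain Theorem 8 for $k\ge3$. Suppose that we store $U^TXV$, where $U$ is $n\times n_1$ and $V$ is $n\times n_2$. The two derivatives belonging to row $a$ then depend on $a$ only through the products $U_{a\alpha}V_{a\beta}$. Hence $n_1n_2\ge n-k-1$. The shifted differences of Section 3.3 avoid this bound by mixing the row index with the column index.
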